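# The Number of Attainers Needed for Solving Semi-Infinite Programming Problems Continuously

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth Newton methods for semi-infinite programming work with a list of multipliers $u_i$ and attainers $v^i\in\Re^m$ whose length is fixed in advance. We ask how long this list must be if $u_i$ and $u_iv^i$ are to depend continuously on the data. We consider convex problems with a Slater point, a unique solution, a unique multiplier and between one and $p$ attainers, all nondegenerate. Length $(m+1)(p-1)+1$ always suffices. It is also necessary when $p$ is a prime power, the index set has a strictly feasible point and the number of variables is large enough. For problems with exactly $p$ attainers, the same statements hold with $m(p-1)+1$. An example shows that for $m\geqslant2$ the Carathéodory bound can be too short.

**Key words:** Semi-infinite programming, semismooth Newton method, continuous selection, lower bound, configuration space

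## 1. Introduction

This paper concerns the semi-infinite programming (SIP) problem

$$\min\{f(x): g(x,v)\leqslant0\ \text{ for all } v\in V\}. \tag{1}$$

Here $x\in\Re^n$, the index set $V=\{v\in\Re^m:c_j(v)\leqslant0,\ j=1,\dots,q\}$ is nonempty and compact, and $f,g,c$ are of class $C^2$. A **multiplier** of a feasible point $x$ is a nonnegative measure $\mu$, carried by finitely many points of $V$ at which $g(x,\cdot)$ vanishes, such that

$$\nabla f(x)+\int\nabla_xg(x,v)\,d\mu(v)=0. \tag{2}$$

Following [12], we call its atoms **attainers**. If a multiplier exists, Carathéodory's theorem gives one with at most $n$ attainers.

Qi, Wu and Zhou [12] fix an integer $P$ and apply the semismooth Newton method of [11] to the system

$$\begin{aligned}
&\nabla f(x)+\sum_{i=1}^Pu_i\nabla_xg(x,v^i)=0, &&\phi(u_i,-g(x,v^i))=0,\\
&u_i\nabla_vg(x,v^i)-\sum_{j=1}^qw^i_j\nabla c_j(v^i)=0, &&\phi(w^i_j,-c_j(v^i))=0,
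\end{aligned} \tag{3}$$

where $i=1,\dots,P$ and $j=1,\dots,q$. The unknown is $z=(x,u,v,w)$, and $\phi$ is the minimum function or the Fischer–Burmeister function. We call $P$ the **length** of the system and each index $i$ a **slot**. A slot with $u_i=0$ is idle, and several slots may hold the same attainer. Hence any length $P\geqslant p$ can express a solution with $p$ attainers.

The analysis in [12] takes $P=p$ to be known. For unknown $p$, the authors suggest trying small values in turn and leave the general case open. Later work introduced smoothing [9] and proved local convergence without strict complementarity [14, 15]. These results treat one problem at a time, as do the bounds on the number of atoms in moment problems [7].

We ask when a single system (3) can serve a whole class of problems, with a solution that varies continuously with $f$ and $g$. A uniformly convergent method with continuous steps would produce such a solution. For the problems considered here, $x$ and $\mu$ do vary continuously, so the only difficulty is to write $\mu$ as a list. We require continuity of $x$, $u_i$ and $u_iv^i$, which leaves the position of an idle slot free.

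Consider convex problems with a Slater point, a unique solution, a unique nonzero multiplier and nondegenerate attainers. We obtain the following lengths.

| Number of attainers | Length |
|---|---|
| exactly $p$ | $m(p-1)+1$ |
| at most $p$ | $(m+1)(p-1)+1$ |

Both lengths always suffice. Neither can be reduced if $p$ is a prime power, $c<0$ at some point and $n\geqslant\binom{m+2p}{m}$. Under these conditions, not knowing the number of attainers costs exactly as much as one more dimension of the index set. This is so although, for each problem in our families, the Newton method of [12] with the correct length converges locally and quadratically. We also show that when $2m$ divides $n$, problems in $n$ variables may require length $n(m+3)/4$.

The second row of the table is the main result. For general $m$, the problems in its lower bound have a continuum of active points with zero weight. For $m=1$ we also give a family with one fixed polynomial constraint and finitely many active points, all nondegenerate.

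Topological lower bounds for algorithms go back to Smale [13] and Vassiliev [17]. That $p$ unordered points of the plane cannot be listed continuously is classical, and it has reappeared in set prediction [19]. The first row of the table is a short deduction from known results on configuration spaces [4, 8] and deleted products [2]. Those results keep the number of points fixed. In the second row points appear and disappear, and to our knowledge both bounds there are new. The number $(m+1)(p-1)+1$ is the one in Tverberg's theorem [16], and our grouping of the slots imitates the usual example for the sharpness of that theorem.

Section 2 gives the assumptions and the tools. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 contains two examples, and Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\delta_v$ is the unit mass at $v$. Measures on $V$ carry the weak topology. The symmetric group $S_p$ acts on $p$-tuples by permuting their entries. A family of maps $F_1,\dots,F_p$ is **equivariant** if $F_{\sigma(a)}(\sigma\xi)=F_a(\xi)$ for all $\sigma$ in the group under consideration.

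## 2. Continuous Selections

Fix $n$ and $c$, and identify problem (1) with $D=(f,g)$. Convergence of problems means convergence of these functions and of their first two derivatives, uniformly on compact sets. We impose three conditions.

**(B1).** The functions $f$ and $g(\cdot,v)$, $v\in V$, are convex, and some $\hat x$ satisfies $g(\hat x,v)<0$ for all $v\in V$.

**(B2).** There is exactly one solution $x(D)$. It has exactly one multiplier $\mu(D)$, and $\mu(D)\neq0$.

**(B3).** Each attainer is a nondegenerate maximizer of $g(x(D),\cdot)$ on $V$. That is, the active $\nabla c_j$ are linearly independent, and strict complementarity and the second order sufficient condition hold.

Nothing is assumed about active points that carry no weight. Let $\mathcal S_{\leqslant p}$ and $\mathcal S_{=p}$ be the classes of such problems with at most $p$ and exactly $p$ attainers.

A solution $z$ of (3) is a **feasible zero** if its component $x$ is feasible for (1). By (B1) and (B2), every feasible zero satisfies

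$$x=x(D),\qquad u_i\geqslant0,\qquad v^i\in V,\qquad \sum_{i=1}^Pu_i\delta_{v^i}=\mu(D). \tag{4}$$

Conversely, (4) yields a feasible zero. Take $w^i=0$ in the idle slots, and $u_i$ times the lower level multiplier in the others.

A map $D\mapsto z(D)$ is **weakly continuous** if $x$, $u_i$ and $u_iv^i$ are continuous in $D$. A **selection of length $P$** on a class of problems is a weakly continuous map that assigns a feasible zero to each problem. Our lower bounds therefore also cover ordinary continuity, while the upper bounds are claimed only in the weak sense.

By (4) and Lemma 1 below, a selection amounts to a decomposition

$$\mu(D)=\nu_1(D)+\dots+\nu_P(D)$$

into nonnegative measures that are continuous in $D$ and have at most one atom each.

LEMMA 1. *Let $D_k\to D$ in $\mathcal S_{\leqslant p}$. Then $x(D_k)\to x(D)$. For large $k$, the attainers of $D_k$ can be divided into old and new ones as follows. The old ones correspond bijectively to the attainers of $D$ and converge to them, together with their weights. The total weight of the new ones tends to zero.*

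*Proof.* Write $x=x(D)$, $x_k=x(D_k)$ and $\mu_k=\mu(D_k)$. For fixed $t\in(0,1]$, the point $(1-t)x+t\hat x$ is feasible for $D_k$ when $k$ is large. Hence there are points $x_k'\to x$ that are feasible for $D_k$.

Suppose that $\|x_k-x\|\geqslant\varepsilon>0$ along a subsequence. The segment $[x_k',x_k]$ then contains a point at distance $\varepsilon$ from $x$. This point is feasible for $D_k$ and has value at most $f_k(x_k')$. A cluster point of these points is a second solution of $D$, which is impossible. So $x_k\to x$.

Convexity and (2) give $f_k(x_k)\leqslant f_k(\hat x)+\int g_k(\hat x,v)\,d\mu_k(v)$, so the masses of the $\mu_k$ are bounded. Every cluster point of $\{\mu_k\}$ has at most $p$ atoms and is a multiplier of $x$. Thus $\mu_k\to\mu(D)$.

It remains to exclude that, along a subsequence, two distinct attainers of $D_k$ tend to one attainer $v$ of $D$. Both would maximize $g_k(x_k,\cdot)$ on $V$. By (B3), their lower level multipliers would tend to the one at $v$, and their active sets would eventually equal the one at $v$. They would then give two solutions of the same Lagrange equations. These equations converge in $C^1$ to a system with a nonsingular Jacobian at the limit point. For large $k$ they therefore have at most one solution in a fixed neighborhood of that point. ∎

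Next we recall three topological facts. Let $C_j(\Re^d)$ be the space of ordered $j$-tuples of distinct points of $\Re^d$. Let $\Delta(j,P)$ be the space of $j$-tuples $(s_1,\dots,s_j)$ of probability vectors in $\Re^P$ with pairwise disjoint supports. The group $S_j$ acts freely on both spaces.

**(T1)** [4, Theorem 3.13]. For $d\geqslant1$ and $j\geqslant2$, the space $C_j(\Re^d)$ has an equivariant strong deformation retract $X(d,j)$. This is a finite simplicial complex of dimension $(d-1)(j-1)$, on which $S_j$ acts simplicially.

**(T2)** [4, Theorem 1.2]; see also [8]. If $d\geqslant2$ and $p$ is a prime power, every continuous $S_p$-equivariant map $X(d,p)\to(\Re^{d-1})^p$ takes a value with $p$ equal components.

**(T3)** [2], [1, Proposition 4.5]. For $P\geqslant j$, the space $\Delta(j,P)$ is a $(P-j-1)$-connected cell complex of dimension $P-j$.

Consider a free $S_j$-cell complex of dimension at most $P-j$. By (T3), any equivariant map from an invariant subcomplex into $\Delta(j,P)$ extends equivariantly to the whole complex, one orbit of cells at a time.

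For all lower bounds we assume that $c<0$ at some point. After translating and scaling $v$, we may then assume that $c<0$ on the closed unit ball $\mathbb B$. Our problems have the form

$$f(x)=\tfrac12\|x\|^2-x^T\!\int h\,d\mu,\qquad g(x,v)=h(v)^Tx-\psi(v), \tag{5}$$

where $h:\Re^m\to\Re^n$ and $\psi:\Re^m\to[0,\infty)$ are of class $C^\infty$.

LEMMA 2. *Let $\mu=\sum_at_a\delta_{y_a}$ have between one and $p$ atoms $y_a\in\mathbb B$, with weights $t_a>0$. Suppose that $\psi$ vanishes with a positive definite Hessian at each $y_a$, and that $h^T\hat x\equiv-1$ for some $\hat x$. Suppose also that one of the following holds:*

*(i) the components of $h$ include all monomials of degree at most $2p$;*

*(ii) the vectors $h(v)$ with $v\in V$ and $\psi(v)=0$ are linearly independent.*

*Then the problem $D$ given by (5) satisfies (B1)–(B3), with $x(D)=0$ and $\mu(D)=\mu$. If $P$ is the number of atoms, system (3) is smooth near its feasible zeros and has a nonsingular Jacobian there. In particular, Newton's method converges locally and Q-quadratically.*

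*Proof.* The point $0$ is feasible and has the multiplier $\mu$. It is the only solution because $f$ is strongly convex. Conditions (B1) and (B3) are immediate.

Any multiplier $\mu'$ satisfies $\int h\,d\mu'=\int h\,d\mu$. In case (ii) this gives $\mu'=\mu$. In case (i), integrating $\prod_a\|v-y_a\|^2$ shows that $\mu'$ is carried by the $y_a$. The vectors $h(y_a)$ are independent by polynomial interpolation, so again $\mu'=\mu$.

At a feasible zero we have $u_a=t_a>0$, $w=0$ and $c(y_a)<0$, after renumbering. Hence (3) is smooth near it. A vector in the kernel of the Jacobian has zero $w$-part, and its parts $d,\alpha_a,\beta_a$ in $x,u_a,v^a$ satisfy

$$d+\sum_a\big(\alpha_ah(y_a)+t_ah'(y_a)\beta_a\big)=0,\qquad h(y_a)^Td=0,\qquad h'(y_a)^Td=\nabla^2\psi(y_a)\beta_a.$$

Multiplying the first equation by $d^T$ gives $\|d\|^2+\sum_at_a\beta_a^T\nabla^2\psi(y_a)\beta_a=0$. So $d=0$ and all $\beta_a=0$, and then all $\alpha_a=0$. ∎

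## 3. Lengths That Suffice

THEOREM 1. *For all $n,m,p\geqslant1$, the class $\mathcal S_{=p}$ has a selection of length $m(p-1)+1$, and the class $\mathcal S_{\leqslant p}$ has a selection of length $(m+1)(p-1)+1$.*

*Proof.* For $p=1$ this is Lemma 1, so let $p\geqslant2$. If $\mu=\sum_{a=1}^jt_a\delta_{y_a}$ has $j$ atoms and $s\in\Delta(j,P)$, then the measures

$$\nu_i=\sum_{a=1}^jt_as_{a,i}\delta_{y_a},\qquad i=1,\dots,P, \tag{6}$$

have at most one atom each and add up to $\mu$. We call $s_a$ the **shares** of atom $a$. If $s$ is an equivariant function of $(y,t)$, then (6) does not depend on the numbering of the atoms.

For $P=m(p-1)+1$ we have $P-p=\dim X(m,p)$. By (T1) and (T3), there is a continuous equivariant map $C_p(\Re^m)\to\Delta(p,P)$. Using it in (6) and applying Lemma 1 proves the first claim.

For the second claim, the rules for different numbers of atoms must fit together. We join them along the faces of permutohedra, a device familiar from [10]. For a nonempty finite set $A$, let

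$$\Pi_A=\sum_{\{a,b\}\subset A}[e_a,e_b]\subset\Re^A,$$

where the $e_a$ are the unit vectors. Write $\Pi_j$ when $A=\{1,\dots,j\}$. This polytope has dimension $j-1$.

The facets of $\Pi_j$ correspond to the ordered partitions $(A,B)$ of $\{1,\dots,j\}$ into two nonempty sets. The facet $(A,B)$ is obtained by taking the endpoint $e_a$ of every segment $[e_a,e_b]$ with $a\in A$ and $b\in B$. It is a translate of $\Pi_A\times\Pi_B$. Two distinct facets meet only if they have the form $(A_1,A_2\cup A_3)$ and $(A_1\cup A_2,A_3)$. They then meet in a translate of $\Pi_{A_1}\times\Pi_{A_2}\times\Pi_{A_3}$.

Put $P_j=(m+1)(j-1)+1$. We construct continuous equivariant maps

$$s^j:C_j(\Re^m)\times\Pi_j\to\Delta(j,P_j)$$

that obey the following rule.

> On the facet $(A,B)$, the atoms in $A$ receive the shares that $s^{|A|}$ assigns to $(y_a)_{a\in A}$ and the component in $\Pi_A$. The atoms in $B$ receive the corresponding shares from $s^{|B|}$, with all slot numbers increased by $(m+1)|A|$.

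The two groups use different slots, because $P_{|A|}\leqslant(m+1)|A|$. No slot beyond $P_j$ is used, because $(m+1)|A|+P_{|B|}=P_j$.

There is only one choice of $s^1$. Suppose that $s^1,\dots,s^{j-1}$ have been constructed. Where two facets meet, both prescriptions treat $A_1,A_2,A_3$ separately, with the shifts $0$, $(m+1)|A_1|$ and $(m+1)(|A_1|+|A_2|)$. The rule thus defines a continuous equivariant map $\beta$ on $C_j(\Re^m)\times\partial\Pi_j$.

The free complex $X(m,j)\times\Pi_j$ has dimension

$$(m-1)(j-1)+(j-1)=P_j-j.$$

By (T3), the restriction of $\beta$ to $X(m,j)\times\partial\Pi_j$ extends to it equivariantly. Compose this extension with the retraction from (T1). The result is defined on $C_j(\Re^m)\times\Pi_j$, and its boundary values are equivariantly homotopic to $\beta$. Inserting the homotopy in a radial collar of $\partial\Pi_j$ gives $s^j$.

Finally, let $\kappa(\tau)=\min\{1,\max\{0,(1+\tau)/2\}\}$. For positive weights $t_1,\dots,t_j$, put

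$$r_a(t)=\sum_{b\neq a}\kappa(\log t_a-\log t_b).$$

Since $\kappa(\tau)+\kappa(-\tau)=1$, we have $r(t)\in\Pi_j$. Define $\nu_i(D)$ by (6) with the shares $s^j(y,r(t))$, leaving slots $P_j+1,\dots,P_p$ idle.

Let $D_k\to D$. For large $k$, every old weight exceeds three times every new weight. If there are new attainers, $r(t)$ therefore lies on the facet (old, new), and its first component is the value of $r$ at the old weights. By the rule, the old attainers receive the shares they would receive if the new ones were absent. These shares converge to those for $D$, and the new weights tend to zero. Hence $\nu_i(D_k)\to\nu_i(D)$. ∎

## 4. Lengths That Do Not Suffice

An atom of weight zero has no shares, and the shares of a vanishing atom need not have a limit. So a selection does not directly give a map to which (T2) applies. The next lemma overcomes this when atoms vanish only on sets of small dimension.

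LEMMA 3. *Let a subgroup $\Gamma$ of $S_p$, $p\geqslant2$, act freely and simplicially on a finite simplicial complex $X$. Let $t_1,\dots,t_p:X\to[0,1]$ be continuous and equivariant, with sum $1$. Put $U_a=\{t_a>0\}$ and $A(\xi)=\{a:\xi\in U_a\}$. Let $y_a:U_a\to V$ be continuous and equivariant, with $y_a(\xi)\neq y_b(\xi)$ for distinct $a,b\in A(\xi)$. Assume that*

*(i) every continuous equivariant map $X\to(\Re^m)^p$ takes a value with $p$ equal components;*

*(ii) every $\xi\in X$ lies in a simplex of dimension less than $m|A(\xi)|$.*

*Then $\mu_\xi=\sum_{a\in A(\xi)}t_a(\xi)\delta_{y_a(\xi)}$ is not a sum of $(m+1)(p-1)$ nonnegative measures that have at most one atom each and are continuous and $\Gamma$-invariant in $\xi$.*

*Proof.* Suppose that it is. Add the summands in $m+1$ groups of $p-1$. This gives $\mu_\xi=\lambda_0(\xi)+\dots+\lambda_m(\xi)$, where each $\lambda_l(\xi)$ has at most $p-1$ atoms.

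Let $L\cong\Re^m$ be the affine space of vectors in $\Re^{m+1}$ with coordinate sum $1$. Put $\gamma=1/(m+1)$ and $o=(\gamma,\dots,\gamma)\in L$. Define equivariant maps $F_a:U_a\to L$ by

$$F_{a,l}(\xi)=\frac{\lambda_l(\xi)(\{y_a(\xi)\})}{t_a(\xi)},\qquad l=0,\dots,m.$$

These maps are bounded. To see that they are continuous, fix $\xi_0\in U_a$. Take a continuous $\chi:V\to[0,1]$ that equals $1$ near $y_a(\xi_0)$ and $0$ near the other atoms of $\mu_{\xi_0}$. For $\xi$ near $\xi_0$, the numerator differs from the continuous function $\int\chi\,d\lambda_l(\xi)$ by at most $\sum_{b\notin A(\xi_0)}t_b(\xi)$. This sum tends to zero as $\xi\to\xi_0$.

Since $\lambda_l(\xi)$ has fewer than $p$ atoms,

$$\text{for all }\xi\text{ and }l\text{ there is an }a\text{ with }t_a(\xi)=0\text{ or }F_{a,l}(\xi)=0. \tag{7}$$

*Step 1: a perturbation.* We find continuous equivariant maps $\tilde F_a:U_a\to L$ with $\|\tilde F_a-F_a\|<\gamma$ such that

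$$\text{no }\xi\text{ satisfies }\tilde F_a(\xi)=o\text{ for all }a\in A(\xi). \tag{8}$$

Using a partition of unity and averaging over $\Gamma$, first choose equivariant locally Lipschitz maps $F'_a:U_a\to L$ within $\gamma/2$ of $F_a$. Subdivide $X$ barycentrically. This preserves (ii), and the vertices of each simplex now lie in different orbits.

Let $\mathcal P$ be the finite-dimensional space of equivariant maps $\zeta:X\to(L-o)^p$ that are affine on each simplex. The action is free, so the values of $\zeta$ at one vertex from each orbit are free coordinates on $\mathcal P$.

Fix an open simplex of dimension $d$, one of its vertices, and a set $A$ that equals $A(\xi)$ somewhere on this simplex. By (ii), $d<m|A|$. For the points $\xi$ of the simplex with $A(\xi)=A$, consider the equations

$$F'_a(\xi)+\zeta_a(\xi)=o,\qquad a\in A.$$

They express $m|A|$ coordinates of $\zeta$ at the fixed vertex as locally Lipschitz functions of $\xi$ and the remaining coordinates. The maps $\zeta$ for which they have a solution thus lie in a locally Lipschitz image of a subset of $\Re^{\dim\mathcal P-m|A|+d}$. This image has measure zero in $\mathcal P$. There are finitely many simplices and sets $A$, so $\tilde F=F'+\zeta$ satisfies (8) for arbitrarily small $\zeta$.

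*Step 2: a value for absent atoms.* Let $Z$ be the set of $\xi$ at which the points $\tilde F_a(\xi)$, $a\in A(\xi)$, all coincide, and call their common value $Q(\xi)$. The set $Z$ is closed and invariant. The map $Q$ is invariant, and it is continuous because it equals $\tilde F_a$ on $Z\cap U_a$. By (8), $Q$ never equals $o$, so $\max_l(Q_l-\gamma)>0$. On $Z$ put

$$E=o-\frac{Q-o}{\max_l(Q_l-\gamma)}.$$

An index $l$ attaining the maximum at $\xi\in Z$ satisfies

$$Q_l(\xi)>\gamma\qquad\text{and}\qquad E_l(\xi)=\gamma-1<0. \tag{9}$$

By Tietze's theorem and averaging, extend $E$ to a continuous invariant map $X\to L$.

*Step 3: the contradiction.* For $\varepsilon>0$, let $\omega_a=\min\{1,t_a/\varepsilon\}$ and

$$G^\varepsilon_a=\omega_a\tilde F_a+(1-\omega_a)E,$$

with $G_a^\varepsilon=E$ outside $U_a$. These maps are equivariant. They are continuous on all of $X$ because $\tilde F_a$ is bounded. By (i), they have a common value $Q^\varepsilon$ at some point $\xi_\varepsilon$.

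Let $\varepsilon\to0$ along a sequence for which $\xi_\varepsilon\to\xi$. For $a\in A(\xi)$ we eventually have $\omega_a(\xi_\varepsilon)=1$, so $Q^\varepsilon\to\tilde F_a(\xi)$. Hence $\xi\in Z$ and $Q^\varepsilon\to Q(\xi)$. Choose $l$ as in (9). For small $\varepsilon$ we have $Q^\varepsilon_l>\gamma$ and $E_l(\xi_\varepsilon)<0$.

Now take the index $a$ that (7) provides for $\xi_\varepsilon$ and $l$. Either $\omega_a(\xi_\varepsilon)=0$ or $\tilde F_{a,l}(\xi_\varepsilon)<\gamma$. In both cases $Q_l^\varepsilon=G^\varepsilon_{a,l}(\xi_\varepsilon)<\gamma$, a contradiction. ∎

To apply the lemma, we view $p$ points of $\Re^{m+1}$ from above and give weight zero to those that are hidden.

THEOREM 2. *Let $p$ be a prime power, let $n\geqslant\binom{m+2p}{m}$, and suppose that $c<0$ at some point. Then there is a compact family $\mathcal K\subset\mathcal S_{\leqslant p}$ of problems as in Lemma 2 that has no selection of length $P\leqslant(m+1)(p-1)$.*

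*Proof.* Take $\Gamma=S_p$ and $X=X(m+1,p)$. Condition (i) of Lemma 3 is (T2).

We recall the construction of $X$ from [4, Section 3]. Sort the points of a configuration lexicographically. Record their order and, for each of the $p-1$ consecutive pairs, the first coordinate $i_k\in\{1,\dots,m+1\}$ in which the pair differs. The configurations with centroid zero and a given record form a stratum. It is a relatively open convex cone, of codimension $\sum_k(i_k-1)\leqslant m(p-1)$ among the configurations with centroid zero.

The complex $X$ has one vertex in each stratum. Its simplices are spanned by the chains $\pi_0,\dots,\pi_d$ in which each stratum lies in the boundary of the next. By convexity, the corresponding open simplex is contained in $\pi_d$.

*The weights.* Call a label $a$ hidden if another point of the configuration has the same first $m$ coordinates and a larger last coordinate. The set $A(\pi)$ of labels that are not hidden is nonempty and depends only on the stratum $\pi$. A hidden label stays hidden in any limit configuration of distinct points. Hence $A(\pi_0)\subseteq\dots\subseteq A(\pi_d)$ along a chain.

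At the vertex in $\pi$, put $t_a=1/|A(\pi)|$ for $a\in A(\pi)$ and $t_a=0$ otherwise. Extend $t_a$ affinely to the simplices. Then $A(\xi)=A(\pi_d)$ on the open simplex of a chain.

If $|A(\pi_d)|=j$, then $p-j$ of the numbers $i_k$ for $\pi_d$ equal $m+1$. So $\pi_d$ has codimension at least $m(p-j)$. Codimensions decrease strictly along the chain, and therefore

$$d\leqslant m(p-1)-m(p-j)=m(j-1)<mj.$$

This is condition (ii).

*The attainers.* Let $\eta_a(\xi)\in\Re^m$ consist of the first $m$ coordinates of the $a$th point of $\xi$. The points $\eta_a$, $a\in A(\xi)$, are distinct, but they can be arbitrarily close. We separate them by passing to their spatial ranks, as in multivariate statistics [6]:

$$y_a=\sum_{b\in A(\xi)\setminus\{a\}}t_b\,N(\eta_a-\eta_b),\qquad N(\eta)=\frac{\eta}{\|\eta\|}.$$

Each term tends to zero with $t_b$, so $y_a$ is continuous on $U_a$. The maps $y_a$ are equivariant and take values in $\mathbb B$.

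The map $N$ is monotone, being the gradient of the norm. For distinct $a,b\in A(\xi)$ and $e=N(\eta_a-\eta_b)$, this gives

$$\|y_a-y_b\|\geqslant e^T(y_a-y_b)=t_a+t_b+\sum_{k\in A(\xi)\setminus\{a,b\}}t_k\,e^T\big(N(\eta_a-\eta_k)-N(\eta_b-\eta_k)\big)\geqslant t_a+t_b. \tag{10}$$

All hypotheses of Lemma 3 now hold.

*The problems.* Let $\psi_0\geqslant0$ be a $C^\infty$ function that is supported in the open unit ball and equals $\|v\|^2$ near $0$. Put

$$\psi_\xi(v)=\sum_{a\in A(\xi)}\exp(-1/t_a)\,\psi_0\Big(\frac{v-y_a}{t_a}\Big).$$

By (10), the terms have disjoint supports. So $\psi_\xi$ vanishes with a positive definite Hessian at each $y_a$. As $t_a\to0$, the $a$th term tends to zero with all its derivatives. Hence $\psi_\xi$ is continuous in $\xi$, and so is $\mu_\xi$.

Let $h$ list the monomials of degree at most $2p$, padded with zeros. Define $D_\xi$ by (5) with $\mu_\xi$ and $\psi_\xi$. By Lemma 2, $D_\xi\in\mathcal S_{\leqslant p}$ and $\mu(D_\xi)=\mu_\xi$. The map $\xi\mapsto D_\xi$ is continuous and invariant, and its image $\mathcal K$ is compact. A selection of length at most $(m+1)(p-1)$ on $\mathcal K$, padded with idle slots, would contradict Lemma 3. ∎

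REMARK 1. The problems in $\mathcal K$ have a continuum of active points with zero weight, so they violate the finiteness assumption (A0) of [12]. These active points can be removed at the price of asking for uniform continuity. Add $\varepsilon\prod_{a\in A(\xi)}\|v-y_a\|^2$ to $\psi_\xi$, where $0<\varepsilon\leqslant1$. In the resulting relatively compact family, every active point is a nondegenerate attainer. If a selection on this family had uniformly continuous $u_i$ and $u_iv^i$, these would extend continuously to its closure. Letting $\varepsilon\to0$ in (4) would give a selection on $\mathcal K$. So such a selection also needs length $(m+1)(p-1)+1$.

REMARK 2. For arbitrary $p\geqslant2$, Theorem 2 applies with the largest prime power $p'\leqslant p$, because $\mathcal S_{\leqslant p'}\subseteq\mathcal S_{\leqslant p}$. Since $p'/p\to1$, the second length in Theorem 1 is asymptotically optimal as $p\to\infty$, under the same conditions on $n$ and $c$.

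When the number of attainers is fixed, the argument is simpler and also excludes approximate solutions. An **$\varepsilon$-selection** is a weakly continuous map $z(\cdot)$ such that each $z(D)$ is at distance less than $\varepsilon$ from a feasible zero for $D$.

LEMMA 4. *Let a subgroup $\Gamma$ of $S_p$ act on a compact space $X$, and let $y:X\to C_p(\Re^m)$ be continuous and equivariant. Let $\xi\mapsto D_\xi\in\mathcal S_{=p}$ be continuous and invariant, with $\mu(D_\xi)=\sum_a\delta_{y_a(\xi)}$. For each $P$ there is an $\varepsilon>0$ such that any $\varepsilon$-selection of length $P$ on this family yields a continuous equivariant map $X\to\Delta(p,P)$.*

*Proof.* Choose $\rho>0$ with $\|y_a-y_b\|\geqslant2\rho$ on $X$ for $a\neq b$, and let $\varepsilon=\min\{\rho,1/P\}$. The functions

$$M_{a,i}=\max\{0,\ \rho u_i-\|u_iv^i-u_iy_a\|\}$$

are continuous on $X$. Moreover, $M_{a,i}>0$ exactly when $u_i>0$ and $\|v^i-y_a\|<\rho$. For each $i$ this holds for at most one $a$. For each $a$ it holds for some $i$, because the nearby feasible zero has a slot that holds $y_a$ with weight at least $1/P$. Normalizing the vectors $(M_{a,i})_i$ to have sum $1$ gives the map. ∎

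THEOREM 3. *Under the assumptions of Theorem 2, there are a compact family $\mathcal K'\subset\mathcal S_{=p}$ of problems as in Lemma 2 and an $\varepsilon>0$ such that $\mathcal K'$ has no $\varepsilon$-selection of length $P\leqslant m(p-1)$. In these problems $f$ and $g$ are polynomials, and every active point at the solution is an attainer.*

*Proof.* Scale $X=X(m,p)$ so that all points of its configurations lie in $\mathbb B$. For $y\in X$, use (5) with the same $h$ as in Theorem 2, with $\mu=\sum_a\delta_{y_a}$ and with $\psi(v)=\prod_a\|v-y_a\|^2$.

If $m=1$, then $P<p$ and there are no feasible zeros. Let $m\geqslant2$. By padding we may assume that $P=m(p-1)$. Lemma 4 turns an $\varepsilon$-selection into an equivariant map $s:X\to\Delta(p,P)$.

Add the coordinates of each $s_a$ in $m$ groups of $p-1$. This gives $p$ probability vectors in $\Re^m$, which lie in an affine space of dimension $m-1$. By (T2), they coincide at some point of $X$. Some group of $p-1$ slots then meets the supports of all $p$ vectors $s_a$. These supports are disjoint, which is a contradiction. ∎

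A uniform limit of continuous maps is continuous, so we obtain the following consequence for algorithms.

COROLLARY 1. *Under the assumptions of Theorem 2, let a method generate iterates $z^k(D)$ of length $P$, each weakly continuous in $D$.*

*(a) If $P\leqslant(m+1)(p-1)$, the quantities $x$, $u_i$ and $u_iv^i$ of the iterates cannot converge uniformly on $\mathcal K$ to those of feasible zeros.*

*(b) If $P\leqslant m(p-1)$, then for every $k$ there is a $D\in\mathcal K'$ such that $z^k(D)$ is at distance at least $\varepsilon$ from all feasible zeros. Here $\varepsilon>0$ depends neither on $k$ nor on the method.*

REMARK 3. The corollary covers gradient steps on the merit function of [12] and regularized Gauss–Newton steps on a smoothed system, provided that the starting point and the parameters are chosen continuously. Backtracking and restarts are not continuous operations. For methods that use them, including Algorithms 1 and 2 of [12], Theorem 2 says only this: if the method solves every problem in $\mathcal K$ with at most $(m+1)(p-1)$ slots, then its output is a discontinuous function of the data.

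## 5. Examples

In the first example the constraint is fixed and only the objective varies.

EXAMPLE 1. Let $V=[-2,2]$, let $p$ be a prime power and put $n=2p-1$. Choose distinct nodes $\tau_1,\dots,\tau_n\in[-1,1]$, with Lagrange basis polynomials $h_1,\dots,h_n$. Consider

$$\min\ \tfrac12\|x-b\|^2\quad\text{subject to}\quad\sum_{j=1}^nx_jh_j(v)\leqslant\prod_{j=1}^n(v-\tau_j)^2\ \text{ for all } v\in V,$$

where $b$ ranges over the probability vectors with at most $p$ nonzero entries.

Since $\sum_jh_j\equiv1$, Lemma 2(ii) applies, and the multiplier is $\sum_jb_j\delta_{\tau_j}$. Every lower level problem has finitely many local maximizers. At the solution there are $n$ active points, all nondegenerate, and their gradients are linearly independent.

*Every selection on this family has length at least $2p-1$.*

To prove this, let $X$ be the chessboard complex. Its vertices are the pairs $(a,j)$ with $1\leqslant a\leqslant p$ and $1\leqslant j\leqslant n$. Its simplices are the sets of pairs in which no $a$ and no $j$ is repeated. If $(a,j)$ has a positive barycentric coordinate at $\xi$, let $t_a(\xi)$ be that coordinate and put $y_a(\xi)=\tau_j$. If there is no such $j$, put $t_a(\xi)=0$. Then $\xi$ lies in a simplex of dimension $|A(\xi)|-1$, which gives condition (ii) of Lemma 3.

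Let $\Gamma$ be the elementary abelian group of order $p$, acting regularly on the labels $a$. It acts freely on $X$, and $X$ is $(p-2)$-connected by [3]. By the theorem of Özaydin and Volovikov [18], a $(p-2)$-connected free $\Gamma$-complex has no equivariant map to the unit sphere of a $(p-1)$-dimensional representation without nonzero fixed vectors. Applied to the vectors in $\Re^p$ with sum zero, this gives condition (i). Lemma 3 now proves the claim.

Thus one can do no better than reserve a slot for each of the $2p-1$ nodes, although at most $p$ of them are ever used together. For $p=2$ this is easy to see directly. The vectors $b$ form the boundary of a triangle. With two slots, the two attainers keep their slots along each open edge. By continuity, this would color the three vertices with two colors so that adjacent vertices differ.

The second example shows that the natural choice $P=n$ can fail when $m\geqslant2$.

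EXAMPLE 2. Let $c<0$ on $\mathbb B$, and let $k=m\ell$ and $n=2k$ for an integer $\ell\geqslant1$. Divide $\{1,\dots,k\}$ into $\ell$ blocks of size $m$. Choose $k$ disjoint closed balls in $\mathbb B$, with centers $o_j$ and radius $2\rho$. Take a smooth map $h:\Re^m\to\Re^k\times(\Re^m)^\ell$ whose first $k$ components have sum $1$ and which satisfies

$$h(v)=\big(e_j,\ \iota_j(v-o_j)\big)\quad\text{on the }j\text{th ball}.$$

Here $\iota_j$ places a vector in the factor $\Re^m$ that belongs to the block of $j$.

Let $X=O(m)^\ell$. Its elements are lists $b_1,\dots,b_k\in\Re^m$ that form an orthonormal basis within each block. In (5), let $\mu$ have unit masses at the $n$ points $o_j\pm\rho b_j$, and let $\psi$ be the product of the squared distances to these points. The vectors $(e_j,\pm\rho\,\iota_j b_j)$ form a basis of $\Re^n$, so Lemma 2(ii) applies.

*For small $\varepsilon>0$, every $\varepsilon$-selection on this family has length at least $n(m+3)/4$.*

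Indeed, the group $\Gamma=(\mathbb Z/2)^k$ changes the signs of the $b_j$. It permutes the attainers and leaves the problem unchanged. Take $\varepsilon$ so small that Lemma 4 applies to every $P<n(m+3)/4$. An $\varepsilon$-selection of such a length gives an equivariant map $X\to\Delta(n,P)$.

The quotient $X/\Gamma$ is a product of real flag manifolds. It is a closed manifold of dimension $d=\ell m(m-1)/2$. By [5], its cohomology ring modulo $2$ is generated by the first Stiefel–Whitney classes of the $k$ line bundles associated with the factors of $\Gamma$. Some product of $d$ such classes is therefore nonzero.

These bundles are pulled back from $\Delta(n,P)/\Gamma$, which has dimension $P-n$ by (T3). Hence $P\geqslant n+d=n(m+3)/4$, a contradiction.

By Carathéodory's theorem, every problem satisfying (B1)–(B3) belongs to $\mathcal S_{\leqslant n}$. If $2m$ divides $n$ and $c<0$ at some point, the least length for this whole class therefore lies between $n(m+3)/4$ and $(m+1)(n-1)+1$. These bounds differ by a factor of less than four.

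## 6. Conclusion

For convex problems satisfying (B1)–(B3), a weakly continuous solution of system (3) can be obtained with $m(p-1)+1$ slots if there are exactly $p$ attainers, and with $p-1$ further slots if there are at most $p$. Both numbers are optimal when $p$ is a prime power, $n$ is large enough and the index set has a strictly feasible point.

The upper bounds establish the existence of a solution map, and it remains to build practical Newton methods on them. We have not determined the exact lengths for other values of $p$ or for small $n$. It is also open whether, for general $m$, Theorem 2 holds for a compact family in which every active point is nondegenerate.
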